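# Finite-Sample Error Bounds and Dimension Thresholds for the Stochastic GMM Sampler

Claude

*Autonomous unpublished manuscript*

The stochastic generalized method of moments (GMM) sampler of Yin, Ma, Liang, and Yuan draws each parameter value with the weighting matrix frozen at the previous one. Its existing justification is a consistency statement without a rate. We prove finite-sample bounds on the scale of the standard error. Let $d$ be the number of parameters plus Hansen's overidentification statistic. For strongly identified moments with bounded derivatives and a well-conditioned covariance, the standardized mean and variance of $K$ draws have errors of order $d/\sqrt n+K^{-1/2}$ and $\sqrt{d/n}+K^{-1/2}$. Both rates in $d$ and $n$ are attained. With joint updating, the bounds hold after a logarithmic burn-in, from any start and for any run length. With coordinatewise updating, they hold up to logarithmic factors, given a local start and an exponential limit on the run length. Without these two restrictions, even consistency can fail. In fixed dimension we also obtain first-order equivalence with classical GMM under standard conditions for nonsmooth moments. In homoskedastic linear regression, under leverage conditions, the joint sampler gives consistent standard errors with proportionally many regressors.

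**Key Words:** Degrees of freedom; Incompatible conditionals; Increasing dimension; Many moments; Poincaré inequality; Systematic scan.

## 1. INTRODUCTION

The generalized method of moments (GMM) estimates a parameter by minimizing a weighted quadratic form in sample moments (Hansen 1982; Hansen, Heaton, and Yaron 1996). Because this minimization can be hard, the criterion is often exponentiated and sampled instead (Chernozhukov and Hong 2003; Yin 2009). Yin et al. (2011) simplified the sampling by freezing the weighting matrix at the current state. Their Theorem 1 states that the mean and variance of the draws differ from the classical estimator and its variance by quantities that tend to zero in probability. Since the variance is itself of order $1/n$, this statement does not justify a standard error or a confidence interval. It also leaves open how many parameters, moments, and draws can be used.

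Much more is known when the target density is fixed. Belloni and Chernozhukov (2009) bounded the cost of Metropolis sampling in increasing dimension, and Li and Jiang (2016) studied the GMM quasi-posterior in that regime. For the Laplace approximation of a smooth $p$-dimensional posterior, Katsevich (2023) obtained a mean error of order $p/\sqrt n$ and a covariance error of order $p^2/n$. She also showed that $p^2\ll n$ is in general necessary for accuracy in total variation. Tanaka (2025) used lagged weights in a proposal and restored a fixed target by an acceptance step. These results do not cover the uncorrected sampler, whose invariant law has no general closed form. Its coordinatewise version cycles through conditionals that need not be compatible, as in iterative imputation (Liu et al. 2014). We know of no earlier error bound for either version.

Our main theorem bounds both errors for a given dataset, under smoothness, strong identification, and a well-conditioned covariance. Let $d$ be the number of parameters plus the minimized criterion. When the derivative bounds are fixed, the point estimate is accurate if $d^2=o(n)$, whereas its standard error needs only $d=o(n)$. Neither condition can be relaxed. Coordinatewise updating costs a power of $\log p$ and requires restrictions on the start and run length. We show by example that the original consistency statement fails for this scan if the run length is unrestricted. The main step of the proof is a contraction estimate for a whole sweep of incompatible conditionals, obtained by chaining along the scan order.

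Section 2 fixes the notation and describes the two scans. Section 3 states the finite-sample bounds and a fixed-dimensional result for nonsmooth moments. Section 4 gives lower bounds and two regression examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. CLASSICAL GMM AND THE TWO SCANS

Let $\Theta\subset\mathbb R^p$ be open, and let $u_i(\beta)\in\mathbb R^m$, $i=1,\dots,n$, be moment functions. Put
$$
U_n(\beta)=\frac1n\sum_{i=1}^n u_i(\beta),\qquad 
\Omega_n(\beta)=\frac1n\sum_{i=1}^n u_i(\beta)u_i(\beta)^T-U_n(\beta)U_n(\beta)^T .
$$
The matrix $\Sigma_n$ of Yin et al. (2011) is $\Omega_n/n$. The classical estimator $\beta^*$ minimizes $Q_n=nU_n^T\Omega_n^{-1}U_n$. Its usual variance estimate is $V_n/n$, where
$$
V_n=\{G_n^T\Omega_n(\beta^*)^{-1}G_n\}^{-1},\qquad G_n=DU_n(\beta^*).
$$
We write $J=Q_n(\beta^*)$ for the overidentification statistic and set $d=p+J$.

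Given the current state $\beta$, consider the following function of $\beta'\in\Theta$:
$$
\exp\Big\{-\frac n2U_n(\beta')^T\Omega_n(\beta)^{-1}U_n(\beta')\Big\}.\tag{2.1}
$$
Yin et al. (2011) described two ways to form one sweep of the sampler.

1. The *joint scan* draws $\beta'$ from the density proportional to (2.1).
2. The *coordinatewise scan* visits $j=1,\dots,p$ in turn. It draws coordinate $j$ from (2.1) with the others fixed, and updates $\beta$ before the next draw.

After $k_0$ burn-in sweeps from $\beta^{(0)}$, let $\widehat\beta$ and $\widehat\Gamma$ be the sample mean and sample covariance of the next $K\ge2$ states. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm of a matrix or multilinear map.

## 3. ACCURACY OF THE STOCHASTIC GMM SAMPLER

We first hold the data fixed and impose two conditions, with numbers $L,\Lambda\ge1$ and $r>0$.

**(C1)** For every $\beta\in\Theta$, the eigenvalues of $\Omega_n(\beta)$ lie in $[1/L,L]$, and $|U_n(\beta)-U_n(\beta^*)|\ge|\beta-\beta^*|/L$.

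**(C2)** The ball $|\beta-\beta^*|\le r$ lies in $\Theta$. On this ball $U_n$ is $C^3$, $\Omega_n$ is $C^2$, and
$$
\|DU_n\|\le L,\qquad \|D^2U_n\|,\ \|D\Omega_n\|\le\Lambda,\qquad \|D^3U_n\|,\ \|D^2\Omega_n\|\le\Lambda/r .
$$

**Theorem 1.** *There is an absolute constant $a$ with the following property. Let $B=(2L)^a$ for the joint scan and $B=\{2L\log_2(2p)\}^a$ for the coordinatewise scan. Assume (C1), (C2), and*
$$
B\sqrt{(d+\log n)/n}\le r\le 1/(B\Lambda),\qquad k_0\ge B\log n.\tag{3.1}
$$
*For the coordinatewise scan, assume also that $|\beta^{(0)}-\beta^*|\le r/B$ and $\log(k_0+K)\le nr^2/B$. Then, for each unit vector $v$ and each $\alpha\in(0,1)$, with probability at least $1-\alpha-1/n$,*
$$
\sqrt n\,|v^T(\widehat\beta-\beta^*)|\le\frac B\alpha\Big(\frac{\Lambda d}{\sqrt n}+\frac1{\sqrt K}\Big),\tag{3.2}
$$
$$
|v^T(n\widehat\Gamma-V_n)v|\le\frac B\alpha\Big(\Lambda\sqrt{\frac dn}+\frac1{\sqrt K}\Big).\tag{3.3}
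$$

If (C2) holds for one radius, it holds for every smaller radius. Suppose, then, that the conditions hold with $L,\Lambda,r$ independent of $n$, and that $K\to\infty$. The joint scan satisfies
$$
\sqrt n\,v^T(\widehat\beta-\beta^*)\to0\ \text{ if }d^2/n\to0,\qquad 
\frac{v^T\widehat\Gamma v}{v^TV_nv/n}\to1\ \text{ if }d/n\to0,
$$
in probability. The number of draws needed for a given contrast depends on neither $n$ nor the dimension. The number of moments enters only through $J$. For independent observations with bounded moment variances and a correctly specified parameter $\beta_0$, we have $J\le Q_n(\beta_0)=O_p(m)$.

In fixed dimension, neither $U_n$ nor the variance function needs to be differentiable. It suffices to have conditions of the type used by Pakes and Pollard (1989).

**(D1)** The set $\Theta$ is bounded, and $U_n\to u$ and $\Omega_n\to\Omega$ uniformly in probability. Outside each neighborhood of $\beta_0\in\Theta$, $|u|$ is bounded away from zero. The function $\Omega$ is continuous at $\beta_0$, and its eigenvalues are bounded away from zero and infinity on $\Theta$.

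**(D2)** We have $\sqrt nU_n(\beta_0)=O_p(1)$. For some matrix $G_0$ of rank $p$ and every sequence $\delta_n\to0$,
$$
\sup_{|\beta-\beta_0|\le\delta_n}\frac{|U_n(\beta)-U_n(\beta_0)-G_0(\beta-\beta_0)|}{n^{-1/2}+|\beta-\beta_0|}=o_p(1).
$$

**Theorem 2.** *Fix $p$ and $m$, assume (D1) and (D2), and let $Q_n(\beta^*)\le\inf Q_n+o_p(1)$. Suppose that $K\to\infty$ and $k_0/\log n\to\infty$. For the coordinatewise scan, suppose also that $\beta^{(0)}$ is consistent and $\log(k_0+K)=o(n)$. Then, in probability,*
$$
\sqrt n(\widehat\beta-\beta^*)\to0,\qquad n\widehat\Gamma\to V_0=\{G_0^T\Omega(\beta_0)^{-1}G_0\}^{-1}.
$$

In particular, if $\sqrt nU_n(\beta_0)$ converges in law to $N(0,\Omega(\beta_0))$, Wald intervals computed from the draws have asymptotically correct coverage.

## 4. ANALYTICAL STUDIES

### 4.1 LOWER BOUNDS

Write $\widehat\beta_\infty$ and $\widehat\Gamma_\infty$ for the almost sure limits as $K\to\infty$ with the data fixed. These limits exist in all the examples below and do not depend on the start.

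**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For $2\le p\le n/2$, there are moment functions and data with $d=2p$ that satisfy (C1) and (C2) with absolute constants, and a unit vector $v$, such that under both scans*
$$
\sqrt n\,|v^T(\widehat\beta_\infty-\beta^*)|\ge cd/\sqrt n,\qquad |v^T(n\widehat\Gamma_\infty-V_n)v|\ge c\sqrt{d/n}.
$$

*(b) Let $m\to\infty$ and $m/n\to\gamma\in[0,10^{-3}]$. There is a correctly specified linear moment model with $p=1$ and independent normal data for which, with probability tending to one, (C1) and (C2) hold with absolute constants, $d\asymp m$, and*
$$
\sqrt n\,|\widehat\beta_\infty-\beta^*|\ge m/(4\sqrt n).
$$
*If $\gamma>0$, then $n\widehat\Gamma_\infty\le1-\gamma/2$ with probability tending to one, although $\sqrt n(\beta^*-\beta_0)$ converges in law to $N(0,1/(1-\gamma))$.*

*(c) There is a smooth, correctly specified model with $p=2$ and $m=3$, satisfying (D1) and (D2), in which the coordinatewise scan has $|\widehat\beta_\infty-\beta^*|\ge1$ with probability tending to one. In this model the same bound holds for $\widehat\beta$ from a suitable fixed start whenever $\log(k_0+K)=o(n)$.*

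Part (a) shows that the rates in $d$ and $n$ in Theorem 1 are attained. Part (b) shows that both dimension thresholds are needed even under correct specification. Its bias is related to the many-moment bias of GMM studied by Newey and Smith (2004). Part (c) shows that neither restriction on the coordinatewise scan can be dropped.

### 4.2 EXAMPLES

We first verify the conditions for logistic regression, one of the models simulated by Yin et al. (2011).

**Proposition 1.** *Consider independent observations from a logistic model with covariates $Z_i\sim N(0,I_p)$, and let $u_i$ be the score. Let $\Theta=\{|\beta|<b\}$ with $b$ fixed, $|\beta_0|\le b-1$, and $p=o(n)$. With probability tending to one, $J=0$, and (C1) and (C2) hold for all $r\le1/2$, with $L$ depending only on $b$ and*
$$
\Lambda=L(1+p^{3/2}/n+rp^2/n).
$$

Take the smallest $r$ allowed in (3.1) and let $K\to\infty$. For the joint scan, the bound (3.2) then tends to zero if $p=o(n^{1/2})$, and (3.3) does so if $p=o(n^{2/3})$.

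In linear regression we can go further, and compare $\widehat\Gamma$ with the exact variance of $\beta^*$. Let $y_i=Z_i^T\beta_0+\varepsilon_i$, where the design $Z$ is fixed and has rank $p$. Take $\Theta=\mathbb R^p$ and $u_i(\beta)=Z_i(y_i-Z_i^T\beta)$. Each joint draw is normal, and is read as a degenerate normal draw if $\Omega_n$ is singular at the current state. Put $e_i=y_i-Z_i^T\beta^*$, $w_i=(Z^TZ)^{-1}Z_i$, and
$$
h=\max_i Z_i^Tw_i,\qquad \kappa_v=\max_i(v^Tw_i)^2\Big/\sum_i(v^Tw_i)^2\le h .
$$

**Theorem 4.** *The equation*
$$
(1+1/n)\,\Gamma=\sum_{i=1}^n(e_i^2+Z_i^T\Gamma Z_i)\,w_iw_i^T\tag{4.1}
$$
*has a unique symmetric solution. If $\Omega_n(\beta^*)$ is nonsingular, the joint scan is geometrically ergodic, $\widehat\beta_\infty=\beta^*$, and $\widehat\Gamma_\infty=\Gamma$.*

*Suppose that $h<1$ and that the errors are independent and centered, with variances $\sigma_i^2\in[1/L,L]$ and fourth moments at most $L$. Then, for $v\ne0$ and a constant $C_L$ depending only on $L$,*
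$$
E\left|\frac{v^T\Gamma v}{\operatorname{var}(v^T\beta^*)}-1\right|\le \frac{C_L}{1-h}\Big(\sqrt{\kappa_v}+h\max_{i,j}|\sigma_i^2-\sigma_j^2|\Big).
$$

Under heteroskedasticity, $h\to0$ is therefore sufficient for ratio consistency. Under homoskedasticity, it suffices that $\kappa_v\to0$ and that $h$ stays away from one, which permits $p/n\to\gamma\in(0,1)$. Here the sampler improves on the classical estimate $V_n/n$, which is that of White (1980). With equal leverages and variances, the mean of that estimate is only $1-p/n$ times the true variance. Explicit corrections for many regressors are known, including ones that allow heteroskedasticity (Cattaneo, Jansson, and Newey 2018). Equation (4.1) shows that lagging the weights makes a correction automatically.

## 5. DISCUSSION

Under our regularity conditions, the stochastic GMM sampler reproduces classical inference without a Metropolis correction for the lagged weights. Its standard errors tolerate a much larger dimension than its point estimate does. In the intermediate range, (3.3) supports using $\widehat\Gamma$ in place of $V_n/n$, but $\widehat\beta$ may lie many standard errors from $\beta^*$.

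We have assumed exact draws from (2.1) and its conditionals, so an inner Metropolis step would need a separate analysis. Weak identification is excluded. We have not determined the smallest power of $\log p$ needed for the coordinatewise scan.

## APPENDIX: PROOFS

### A.1 AN AUXILIARY CHAIN

In Sections A.1–A.4, $C$ and $1/c$ denote positive quantities bounded by an absolute power of $2L$ for the joint scan, or of $2L\log_2(2p)$ for the coordinatewise scan. The symbol $\theta$ denotes a number in $(0,1)$ of the form $1-c$. These quantities may change between lines and do not depend on the exponent $a$, which is chosen last. Set
$$
\eta=\Lambda/\sqrt n,\qquad\rho=r\sqrt n,\qquad\epsilon=\eta\sqrt d .
$$
By (3.1), $\eta\rho\le1/B$ and $B^2(d+\log n)\le\rho^2\le n$.

Use the coordinate $x=\sqrt n(\beta-\beta^*)$. Write $g(x)=\sqrt nU_n(\beta)$, $W(x)=\Omega_n(\beta)^{-1}$, $V=V_n$, $H=V^{-1}$, and $|x|_H^2=x^THx$, with $|x|_V$ defined likewise. The conditions give $cI\preceq H\preceq CI$. The potential in (2.1) is $F(y,x)=g(y)^TW(x)g(y)/2$, and for all states $x$,
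$$
F(y,x)\ge c|y|^2-CJ\ \text{ for all }y,\qquad F(y,x)\le C(J+|y|^2)\ \text{ for }|y|\le\rho.\tag{A.1}
$$

Let $w=(y,x)$ and
$$
f(w)=F(y,x)-F(0,x)-\tfrac12y^THy,\qquad R^0=\nabla_yf=Dg(y)^TW(x)g(y)-Hy .
$$
Since $F(x,x)$ is minimized at zero, $v^TR^0(0)=-g(0)^TDW(0)[v]g(0)/2$ for every $v$. On the ball of radius $\rho$,
$$
|g|\le C\rho,\quad\|Dg\|\le C,\quad\|D^2g\|+\|DW\|\le C\eta,\quad\|D^3g\|+\|D^2W\|\le C\eta/\rho .
$$
Also $|g(0)|^2\le LJ$. The product rule now gives $|R^0(0)|\le C\eta J$, $\|DR^0(0)\|\le C\eta\sqrt J$, and $\|D^2R^0\|\le C\eta$ for $|w|\le\rho$. Since $f(w)=\int_0^1y^TR^0(ty,x)\,dt$, on this ball we have $\|D^iR^0\|\le C\eta\rho^{2-i}$ and $\|D^if\|\le C\eta\rho^{3-i}$ for $i=0,1,2$.

Take a smooth radial cutoff $\chi$ that equals one for $|w|\le\rho/2$ and zero for $|w|\ge3\rho/4$, with $\|D^i\chi\|\le C\rho^{-i}$ for $i\le3$. The *auxiliary chain* runs the same scan on $\mathbb R^p$ with potential $\widetilde F=y^THy/2+\chi f$. By the preceding bounds, $R=\nabla_y(\chi f)$ satisfies, everywhere,
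$$
|R(0)|\le C\eta J,\qquad\|DR(w)\|\le C\eta\min(\sqrt J+|w|,\rho),\qquad\|D^2R\|\le C\eta.\tag{A.2}
$$
In particular, $cI\preceq\nabla_y^2\widetilde F\preceq CI$.

Consider a sweep from $x$ to $y$. For the joint scan, put $A=H$ and $S=R$. For the coordinatewise scan, let $A$ be the lower triangle of $H$, including the diagonal, and put
$$
y^{(j)}=(y_1,\dots,y_j,x_{j+1},\dots,x_p),\qquad w_j=(y^{(j)},y^{(j-1)}),\qquad S_j(w)=R_j(w_j).
$$
In both cases,
$$
\xi=Ay+(H-A)x+S(w)\tag{A.3}
$$
is the vector of derivatives of the update potentials at the values drawn. Define $M=I-A^{-1}H$ and $N=A+A^T-H$, so that $N$ is $H$ or its diagonal. Direct multiplication gives
$$
V=MVM^T+A^{-1}NA^{-T}.\tag{A.4}
$$
When $f=0$, this is the familiar autoregressive description of a Gaussian Gibbs sampler (Roberts and Sahu 1997).

### A.2 CONTRACTION OF ONE SWEEP

Bounding the entries of $S$ separately would lose a factor $\sqrt p$. We avoid this with the dyadic argument of Rademacher and Menshov. The corresponding logarithm for linear Gauss–Seidel iterations is known from Oswald (1994).

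**Lemma 1.** *Let $v_j\in\mathbb R^p$ be indexed by an interval in $\{1,\dots,p\}$. Suppose that $|v_j|\le s$ and $|v_j-v_i|^2\le\sum_{i<k\le j}b_k$ for $i<j$, where $b_k\ge0$ and $\sum b_k\le s^2$. Then $\{\sum_j(v_j)_j^2\}^{1/2}\le s(1+\lceil\log_2p\rceil)$.*

*Proof.* Number the interval from zero, and let $j_l=2^l\lfloor j/2^l\rfloor$. Write $v_j=v_0+\sum_l(v_{j_l}-v_{j_{l+1}})$, with $0\le l<\lceil\log_2p\rceil$. On a dyadic block of length $2^{l+1}$, the $l$th difference is zero on the first half and is one fixed vector on the second half. The squared norm of that vector is at most the sum of $b_k$ over the block. Thus each level, like $v_0$, contributes a diagonal of norm at most $s$. ∎

**Lemma 2.** *We have $\|A\|+\|A^{-1}\|\le C$, $|Mx|_H\le\theta|x|_H$, and*
$$
|S(0)|\le C\eta J,\qquad\|DS(w)\|\le C\eta\min(\sqrt J+|w|,\rho).\tag{A.5}
$$

*Proof.* Only the coordinatewise scan needs an argument. Lemma 1 with $v_j=H(x_1,\dots,x_j,0,\dots,0)^T$ bounds $\|A\|$. The inequality $A+A^T\succeq cI$ bounds $\|A^{-1}\|$. By (A.4), $MVM^T\preceq(1-c)V$, which is the stated contraction. Also $S(0)=R(0)$.

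For a variation $\dot w$, put $v_j=DR(w_j)\dot w_j$, so that $\{DS(w)\dot w\}_j=(v_j)_j$. We have $|w_j|\le\sqrt2|w|$, $|\dot w_j|\le\sqrt2|\dot w|$, and
$$
|v_j-v_i|\le\max_k\|DR(w_k)\|\,|\dot w_j-\dot w_i|+C\eta|\dot w|\,|w_j-w_i|.
$$
The increments of $(w_j)$ are mutually orthogonal, as are those of $(\dot w_j)$. Hence Lemma 1 applies with $s=C\eta(\sqrt J+|w|)|\dot w|$.

For the other bound, restrict to the interval from the first to the last $j$ with $|w_j|\le\rho$. Outside it $v_j=0$. Inside it the squared increments of $w_j$ sum to at most $4\rho^2$, by orthogonality. We can therefore take $s=C\eta\rho|\dot w|$. ∎

Let $P$ be the kernel of one auxiliary sweep. Test functions below are $C^1$, with gradients of polynomial growth.

**Lemma 3.** *For every $x$,*
$$
\operatorname{var}_{P(x,\cdot)}\varphi\le C\,P|\nabla\varphi|^2(x),\qquad|\nabla P\varphi(x)|_V^2\le\theta^2P|\nabla\varphi|_V^2(x).\tag{A.6}
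$$

*Proof.* If a potential has Hessian at least $cI$, its law satisfies $\operatorname{var}\varphi\le c^{-1}E|\nabla\varphi|^2$ (Brascamp and Lieb 1976). This gives the first inequality for the joint scan. For the second, note that $v^T\nabla P\varphi=-\operatorname{cov}(\varphi,v^T\nabla_x\widetilde F)$, and that $v^T\nabla_x\widetilde F$ is $C\eta\rho|v|$-Lipschitz in $y$. Cauchy–Schwarz and the first inequality give the second with factor $C\eta^2\rho^2\le\theta^2$.

For the coordinatewise scan, fix $j$ and the current state $b=y^{(j-1)}$. Let $q$, $\pi$, and $\Psi$ be the potential, density, and distribution function of the update. Generate the new coordinate as $t=\Psi^{-1}\{\Phi(z_j)\}$, with independent standard normal $z_j$. Then $\xi_j=q'(t)$ is a $C^1$ function of $(z_j,b)$. The monotone map from $N(0,1)$ to a law with $q''\ge c$ is $c^{-1/2}$-Lipschitz (Caffarelli 2000), so $|\partial\xi_j/\partial z_j|\le C$.

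We next bound $\nabla_b\xi_j$. For $T\sim\pi$, Hoeffding's covariance identity reads
$$
\operatorname{cov}\{1(T\le t),\psi(T)\}=-\pi(t)\int\nu(s)\psi'(s)\,ds,\qquad
\nu(s)=\frac{\Psi(s\wedge t)\{1-\Psi(s\vee t)\}}{\pi(t)} .
$$
Taking $\psi=q'$ gives $\int\nu q''=1$, and hence $\int\nu\le C$. Let a dot denote a derivative in a unit direction of $b$. Differentiating $\Psi(t)=\Phi(z_j)$ and taking $\psi=\dot q$ gives $\dot t=-\int\nu\dot q'$. Therefore
$$
\dot\xi_j=\int\nu(s)\{\dot q'(t)q''(s)-q''(t)\dot q'(s)\}\,ds .
$$
By (A.2), the expression in braces is bounded by $C\eta\min(|s-t|,\rho)$, and it vanishes if $|b|>\rho$.

We claim that $\int\nu(s)|s-t|\,ds\le C(1+|\xi_j|)$. By reflection, assume that $t$ is at least the mode $t_0$. Strong convexity gives $1-\Psi(s)\le C\pi(t)e^{-c(s-t)^2}$ for $s\ge t$. Thus $\nu(s)\le Ce^{-c(s-t)^2}$ for $s\ge t$, and $\nu(s)\le C\Psi(s)$ for $s\le t$. The integral is consequently at most
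$$
C+(t-t_0)\int\nu+CE(T-t_0)^2 .
$$
The claim follows from $t-t_0\le C|\xi_j|$ and $cE(T-t_0)^2\le E\{(T-t_0)q'(T)\}=1$. We have shown that
$$
|\nabla_b\xi_j|\le C\eta\min(1+|\xi_j|,\rho)\,1(|y^{(j-1)}|\le\rho).
$$

Let $j_0$ and $j_1$ be the first and last indices at which the indicator is one, if there are any. The entries $\xi_j$ with $j_0\le j<j_1$ are unchanged when $(y,x)$ is replaced by $(y^{(j_1-1)},y^{(j_0-1)})$. Both of these vectors have norm at most $\rho$. By (A.3) and Lemma 2, the squares of those entries sum to at most $C\rho^2$. Using the bound $C\eta\rho$ at $j_1$, we obtain
$$
\sum_j|\nabla_b\xi_j|^2\le C\eta^2(p+\rho^2)\le C\eta^2\rho^2 .
$$

Now vary $(x,z)$ in an arbitrary direction and differentiate (A.3). The last display and (A.5) give
$$
|A\dot y+(H-A)\dot x|\le C\eta\rho(|\dot x|+|\dot y|)+C|\dot z| .
$$
Since $\eta\rho\le1/B$, Lemma 2 yields $|\dot y|_H\le\theta|\dot x|_H+C|\dot z|$. The Gaussian Poincaré inequality in $z$ proves the first part of (A.6). The chain rule in $x$ proves the second. ∎

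### A.3 AVERAGES OF THE AUXILIARY CHAIN

**Lemma 4.** *There are an integer $k_1\le C\log n$ and a vector $\mu$ with $|\mu|\le C\eta d$ for which the following holds. For a unit vector $v$, put $\varphi_1(x)=v^T(x-\mu)$ and $\varphi_2=\varphi_1^2-v^TVv$. Start the auxiliary chain $(X_k)$ at any point of norm at most $\rho$. Then the averages $\bar\varphi_i$ over any $K$ consecutive times after $2k_1$ satisfy*
$$
\|\bar\varphi_1\|_{L^2}\le C(n^{-1/2}+K^{-1/2}),\qquad\|\bar\varphi_2\|_{L^2}\le C(\epsilon+K^{-1/2}).\tag{A.7}
$$

*Proof.* From here on, $\xi_k$ and $S_k$ denote the vectors in (A.3) at sweep $k$. Then
$$
X_k=MX_{k-1}+A^{-1}(\xi_k-S_k).\tag{A.8}
$$
Lemma 2 gives
$$
|X_k|_H\le\theta|X_{k-1}|_H+C(|\xi_k|+\sqrt J).\tag{A.9}
$$
By integration by parts, the gradient of each update potential has conditional mean zero, and its conditional covariance is the mean Hessian. In the coordinatewise case the entries of $\xi_k$ are thus martingale differences. For both scans, $E(\xi_k\mid X_{k-1})=0$ and $E|\xi_k|^2\le Cp$.

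Choose $k_1$ to be a sufficiently large multiple of $\log n$. By (A.9), $E|X_k|^2\le Cd$ for $k\ge k_1$. For $k>k_1$, (A.2) and (A.5) now give
$$
\|\operatorname{cov}\xi_k-N\|\le C\epsilon,\qquad E|S_k|\le C\eta d,\qquad E\|DS(X_k,X_{k-1})\|^2\le C\epsilon^2.\tag{A.10}
$$

We next pass from one-step contraction to a variance bound, in the spirit of Ollivier (2009). The martingale decomposition and (A.6) give
$$
\operatorname{var}\varphi(X_k)=\sum_{i=0}^{k-1}E\operatorname{var}\{P^i\varphi(X_{k-i})\mid X_{k-i-1}\}\le CE|\nabla\varphi(X_k)|^2.\tag{A.11}
$$
The same inequality holds for functions of $(X_k,X_{k-1})$. To see this, condition on $X_{k-1}$, and observe from (A.6) that $x\mapsto\int\varphi(y,x)P(x,dy)$ has squared gradient at most $C\int|\nabla\varphi|^2P(x,dy)$.

Consequently $\Gamma_k=\operatorname{cov}X_k$ satisfies $\|\Gamma_k\|\le C$, and $\|\operatorname{cov}S_k\|\le C\epsilon^2$ for $k>k_1$. Take covariances in (A.8) and subtract (A.4) to get
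$$
\|\Gamma_k-V-M(\Gamma_{k-1}-V)M^T\|\le C\epsilon .
$$
Iterating this bound and the expectation of (A.8) gives $\|\Gamma_k-V\|\le C\epsilon$ and $|EX_k|\le C\eta d$ for $k\ge2k_1$.

Applied repeatedly to linear functions, (A.6) gives $|E_xX_k-E_{x'}X_k|\le C\theta^k|x-x'|$. In particular, $|E_0X_{k+1}-E_0X_k|\le C\theta^k\sqrt d$. The means therefore converge to a vector $\mu$ that does not depend on the start. It satisfies $|\mu|\le C\eta d$, and $|E_xX_k-\mu|\le n^{-1/2}$ for $|x|\le\rho$ and $k\ge k_1$.

Thus, for $k\ge2k_1$,
$$
|E\varphi_1(X_k)|\le n^{-1/2},\qquad|E\varphi_2(X_k)|\le C\epsilon,\qquad E|\nabla\varphi_i(X_k)|^2\le C .
$$
Applying (A.11) to $\varphi_i$ and to $P^l\varphi_i$ gives $|\operatorname{cov}\{\varphi_i(X_k),\varphi_i(X_{k+l})\}|\le C\theta^l$. Summing these covariances proves (A.7). ∎

### A.4 PROOF OF THEOREM 1

**Lemma 5.** *From a common start of norm at most $c\rho$, the laws of the first $T$ sweeps of the sampler and of the auxiliary chain differ by at most $Te^{-c\rho^2}$ in total variation.*

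*Proof.* Use (A.1), and bound the normalizing constant from below by integrating over the centered unit cube or interval. An update of the sampler from $b$ to $y$ then satisfies
$$
\Pr(|y|>t)\le\exp(Cd+C|b|^2-ct^2)\qquad\text{if }|b|\le\rho/2.\tag{A.12}
$$
For the joint scan this holds at every $b$, without the term $C|b|^2$.

Choose $\kappa\le1/8$, of the same type as $c$, so that $\Pr(|y|>\rho/4)\le\delta=e^{-c\rho^2}$ whenever $|b|\le2\kappa\rho$. For such $b$, the two potentials differ by a constant on $|y|\le\rho/4$. On that set, the update density of the sampler is therefore at least $1-\delta$ times the auxiliary density. If all completed sweeps have norm at most $\kappa\rho$, all intermediate states have norm at most $2\kappa\rho$. The total variation distance is thus at most $pT\delta$ plus the auxiliary probability that $|X_k|>\kappa\rho$ for some $k\le T$.

To bound that probability we use the known sub-Gaussian property of scores (see Altschuler and Chewi 2024). If $\nabla^2q\preceq CI$, then
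$$
e^{-q(t-\lambda)}\ge \exp\{-q(t)+\lambda^T\nabla q(t)-C|\lambda|^2/2\}.
$$
Integrating in $t$, successively over the updates in a sweep, gives $E\exp(\lambda^T\xi_k)\le\exp(C|\lambda|^2)$. A $1/2$-net of the sphere yields $\Pr(|\xi_k|>t)\le5^pe^{-ct^2}$. By (A.9), the auxiliary chain stays in the ball as long as $|X_0|$, $\sqrt J$, and all $|\xi_k|$ are at most $c\kappa\rho$. A union bound and $\rho^2\ge B^2d$ finish the proof. ∎

For the coordinatewise scan, the assumptions of Theorem 1 make the distance in Lemma 5 at most $1/n$ for $T=k_0+K$. We may therefore work with the auxiliary chain, for which (A.7) holds.

For the joint scan, we show that (A.7) holds for the sampler itself, from any start. First let $K\le2n$. By (A.12), the state at time $k_0-2k_1\ge1$ has norm at most $c\rho$, except with probability $e^{-c\rho^2}$. From that state, Lemma 5 couples the two chains for $2k_1+K$ sweeps. The total failure probability is at most $n^{-10}$. By (A.12), the sampler also has $E|X_k|^8\le Cd^4\le Cn^4$ for all $k\ge1$. By Cauchy–Schwarz, the failure event contributes at most $Cn^{-3}$ to $E\bar\varphi_i^2$. This proves (A.7) for $K\le2n$.

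For larger $K$, divide the run into segments with lengths between $n$ and $2n$, and apply the same argument to each. Minkowski's inequality gives (A.7), because $n^{-1/2}\le\epsilon$.

Finally,
$$
\sqrt n\,v^T(\widehat\beta-\beta^*)=v^T\mu+\bar\varphi_1,\qquad 
n\,v^T\widehat\Gamma v=\frac K{K-1}(v^TVv+\bar\varphi_2-\bar\varphi_1^2).
$$
Markov's inequality gives (3.2) and (3.3). ∎

### A.5 PROOF OF THEOREM 2

Constants may now depend on the model and on $p$. Put $H=V_0^{-1}$, and center the coordinate $x$ at
$$
\widetilde\beta=\beta_0-V_0G_0^T\Omega(\beta_0)^{-1}U_n(\beta_0).
$$
Choose $\rho=o(\sqrt n)$ with $\rho^2/\log n\to\infty$. For the coordinatewise scan, choose it so that also $\rho^2/\log(k_0+K)\to\infty$ and $|X_0|=o_p(\rho)$.

By (D1) and (D2), uniformly for $|x|,|y|\le\rho$,
$$
g(y)=g_0+G_0y+o_p(1)(1+|y|),\qquad W(x)=\Omega(\beta_0)^{-1}+o_p(1),
$$
where $g_0=O_p(1)$ and $G_0^T\Omega(\beta_0)^{-1}g_0=0$. Hence
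$$
F(y,x)=F(0,0)+\tfrac12y^THy+o_p(1)(1+|y|^2).\tag{A.13}
$$
Outside an event of arbitrarily small probability, (A.1) holds for large $n$ with $J$ replaced by one. Its lower bound follows from (D2) on a small fixed ball about $\beta_0$, and from (D1) and the boundedness of $\Theta$ elsewhere. Now (A.1) gives $\sqrt n(\beta^*-\widetilde\beta)=O_p(1)$, and (A.13) improves this to $o_p(1)$.

Condition on data satisfying these bounds. Define the auxiliary chain with $\chi=1(|w|\le\rho)$, so that $|\chi f|\le\zeta(1+|y|^2)$ with $\zeta\to0$. Compare each of the at most $p$ updates, including its normalizing constant, with the Gaussian update obtained when $f=0$. Given $x$, the log density of $e=y-Mx$ relative to $N(0,A^{-1}NA^{-T})$ is then at most $C\zeta(1+|x|^2+|e|^2)$ in absolute value. It follows that
$$
\Pr(|e|>t\mid x)\le\exp(C+C\zeta|x|^2-ct^2),\tag{A.14}
$$
and that the relative entropy is at most $C\zeta(1+|x|^2)$.

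The squared quadratic Wasserstein distance to $N(0,\Sigma)$ is at most $2\|\Sigma\|$ times the relative entropy (Talagrand 1996). We can therefore couple $e_k$ successively with independent Gaussian innovations $e_k^0$, so that $E|e_k-e_k^0|^2\le C\zeta(1+E|X_{k-1}|^2)$. Let $X_k^0=MX_{k-1}^0+e_k^0$ be stationary. By (A.4), its marginal law is $N(0,V_0)$. The numbers $s_k=(E|X_k-X_k^0|_H^2)^{1/2}$ satisfy
$$
s_k\le\theta s_{k-1}+C\sqrt\zeta\,(1+s_{k-1}).
$$
If $|X_0|\le\rho$, then $s_k^2\le C(\zeta+1/n)$ after $C\log n$ sweeps. The subsequent averages of $X_k$ and $X_kX_k^T$ are therefore within $C(\sqrt\zeta+n^{-1/2}+K^{-1/2})$ of $0$ and $V_0$ in $L^1$.

It remains to return to the sampler. By (A.14), for large $s$ one auxiliary sweep leaves $\{|x|_H\le s\}$ with probability at most $e^{-cs^2}$. This replaces the last paragraph of the proof of Lemma 5. The rest of that proof uses only (A.1) and the local agreement of the potentials. The coupling and segment arguments of Section A.4 then apply in $L^1$ and prove the theorem. ∎

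### A.6 PROOF OF THEOREM 3

In (a), the sweep has a positive transition density and an explicit invariant law with finite second moments. In (b) and (c), $\Theta$ is bounded and the transition density is bounded below. The ergodic theorem therefore identifies $\widehat\beta_\infty$ and $\widehat\Gamma_\infty$ with the stationary mean and covariance.

*Part (a).* Let $\Theta=(-1,1)\times\mathbb R^{p-1}$, $s=\sqrt{p/n}$, and
$$
u_i(\beta)=(\beta_1,\ e^{\beta_1}\beta_2,\dots,e^{\beta_1}\beta_p,\ s+\beta_1^2/2)^T+z_i,
$$
where the $z_i\in\mathbb R^{p+1}$ have sample mean zero and sample covariance $I$ (with divisor $n$). Then $\Omega_n=I$, $\beta^*=0$, $J=p$, and $V_n=I$. Conditions (C1) and (C2) hold with absolute constants.

Both scans preserve the density proportional to $e^{-Q_n/2}$. The marginal density of $\beta_1$ is proportional to
$$
\exp\big[-\tfrac n2\{(1+s)\beta_1^2+\beta_1^4/4\}-q\beta_1\big],\qquad q=p-1 .
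$$
For every $q\in[0,n/2]$, this potential has second derivative between $n(1+s)$ and $4n$, and its minimizer lies in $[-1/2,0]$. The Brascamp–Lieb inequality bounds the variance by $1/\{n(1+s)\}$, so the standardized variance error is at least $s/2$. The density is at most $C\sqrt n$, so the variance is at least $c/n$. The mean vanishes at $q=0$, and its derivative in $q$ is minus the variance. At $q=p-1$ it is therefore at most $-c(p-1)/n$.

*Part (b).* Let $(y_i,z_i)\sim N(0,I_m)$ with $y_i$ scalar. Take $\Theta=(-1/2,1/2)$ and $u_i(\beta)=(y_i-\beta,(1+\beta)z_i)$, so that $\beta_0=0$. With probability tending to one, the sample covariance $S$ of $(y_i,z_i)$ has eigenvalues in $[1/2,2]$ and $|\bar z|\le1$. Define
$$
b=S_{yz}S_{zz}^{-1}\bar z,\quad s^2=S_{yy}-S_{yz}S_{zz}^{-1}S_{zy},\quad\tau=\bar z^TS_{zz}^{-1}\bar z,\quad\lambda=\tau s^2 .
$$
With $t=1+\beta$ and $t'=1+\beta'$, the quadratic form in (2.1) equals
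$$
(\bar y-\beta'-bt'/t)^2/s^2+\tau(t'/t)^2 .
$$
Hence $\beta^*=\bar y-b$ and $J=n\tau$, provided that $\bar y-b\in\Theta$.

Normal theory gives $ns^2\sim\chi^2_{n-m}$, and $\tau$ is a ratio of independent $\chi^2_{m-1}$ and $\chi^2_{n-m+1}$ variables. Given the $z_i$, the variable $b$ is $N(0,\tau/n)$ and is independent of $\bar y$. These facts prove the claims about (C1), (C2), $d$, and the limit law of $\beta^*$. They also give $\lambda=(m/n)\{1+o_p(1)\}$ and $b=o_p(\lambda)$.

Before truncation to $(1/2,3/2)$, the draw $t'$ is normal with mean and variance
$$
\mu(t)=\frac{(1+\bar y)t(t+b)}{(t+b)^2+\lambda},\qquad\frac{s^2t^2}{n\{(t+b)^2+\lambda\}} .
$$
With probability tending to one, truncation changes each by $O(e^{-cn})$, uniformly in $t$, and
$$
\mu(t)-1-\beta^*=-\frac{(1+\bar y)\lambda}{t^2+\lambda}+O(|b|)\le-\frac m{3n}.
$$
This proves the bias bound. If $\gamma>0$, then $\sup|\mu'|\le17\gamma$ with probability tending to one. The law of total variance gives
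$$
n\widehat\Gamma_\infty\le1-\gamma+o_p(1)+(17\gamma)^2n\widehat\Gamma_\infty ,
$$
and the variance bound follows because $\gamma\le10^{-3}$.

*Part (c).* Let $\Theta=(-2,2)^2$, $\mathbf 1=(1,1)$, $I=[7/8,9/8]$, and $\mathcal A=[3/4,5/4]^2$. Choose a smooth $\chi$ with values in $[0,1]$ that is zero near the origin and one for $|\beta|\ge1/2$. Choose a smooth $\omega$ with values in $[1,5000]$ that is $5000$ on $I^2$ and one outside $\mathcal A$. For independent $z_i\sim N(0,I_3)$, set
$$
\psi(\beta)=(\beta-\chi(\beta)\mathbf 1,\ \chi(\beta)),\qquad u_i(\beta)=\psi(\beta)+\omega(\beta)^{-1/2}z_i .
$$
The only zero of $\psi$ is $\beta_0=0$. Conditions (D1) and (D2) hold, and $\beta^*\to0$ in probability. Uniformly in $(\beta,\beta')$, the exponent in (2.1) is $-n\{\omega(\beta)|\psi(\beta')|^2+o_p(1)\}/2$.

The following statements hold with probability tending to one. On coordinate lines through $\mathcal A$, we have $|\psi(\beta')|^2=1+|\beta'-\mathbf 1|^2$. From $\beta\in\mathcal A$, an updated coordinate thus misses $I$ with probability at most $e^{-n\omega(\beta)/200}$. From $\beta\notin\mathcal A$, it lands in $I$ with probability at least $e^{-10n}$, because $|\psi|^2\le19$. A sweep therefore enters $I^2$ from any state with probability at least $e^{-20n}$, and leaves $I^2$ with probability at most $2e^{-25n}$.

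Balancing the stationary flows shows that the mass outside $I^2$ is at most $2e^{-5n}$. Moreover, a chain started at $\mathbf 1$ remains in $I^2$ for $e^{o(n)}$ sweeps with probability tending to one. Both assertions follow. ∎

### A.7 PROOF OF PROPOSITION 1

Let $\sigma$ be the logistic function. For a unit vector $v$, $\beta\in\Theta$, and $l\in\{0,1\}$, consider the event
$$
\{v^TZ_i>1,\ |\beta^TZ_i|\le3b,\ y_i=l\}.
$$
Its probability is at least $0.15\,\sigma(-3b)$. These events form a class of Vapnik–Chervonenkis dimension $O(p)$, so their frequencies converge uniformly at rate $\sqrt{p/n}$ (Vershynin 2018, chap. 8). On the two events, $v^Tu_i(\beta)$ is bounded away from zero with opposite signs, and $\sigma'(\beta^TZ_i)\ge c$. Hence, with probability tending to one, $\Omega_n\succeq cI$ and $-DU_n\succeq cI$ throughout $\Theta$.

The second inequality gives the identification bound in (C1). Since $U_n$ is the gradient of a strongly concave function and $|U_n(\beta_0)|=O_p(\sqrt{p/n})$, it has a zero within $O_p(\sqrt{p/n})$ of $\beta_0$. Thus $J=0$, and the ball of radius $1/2$ about $\beta^*$ lies in $\Theta$.

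For $q=2,3,4$, Chevet's inequality gives $E\|Z\|_{\ell_2\to\ell_q}\le C(\sqrt p+n^{1/q})$ (Vershynin 2018, chap. 8). By Gaussian concentration, with probability tending to one,
$$
T_q=\sup_{|v|=1}\frac1n\sum_i|v^TZ_i|^q\le C(1+p^{q/2}/n).
$$
The derivatives of $\sigma$ are bounded. Hölder's inequality therefore bounds $|U_n|$, $\|DU_n\|$, and $\|\Omega_n\|$ by $C$. It bounds $\|D^2U_n\|$ and $\|D\Omega_n\|$ by $C(1+T_3)$, and $\|D^3U_n\|$ and $\|D^2\Omega_n\|$ by $C(1+T_3+T_4)$. ∎

### A.8 PROOF OF THEOREM 4

By linear equivariance, assume that $Z^TZ=I$ and $|v|=1$. On symmetric matrices define
$$
\mathcal T(\Gamma)=\sum_i(Z_iZ_i^T-I/n)\Gamma(Z_iZ_i^T-I/n)=\sum_i(Z_i^T\Gamma Z_i)Z_iZ_i^T-\Gamma/n .
$$
This map preserves positive semidefiniteness, is self-adjoint for the trace inner product, and satisfies $\mathcal T(I)\preceq(h-1/n)I$. Since $h\le1$, it is a strict contraction in operator norm. With $D_0=\sum_ie_i^2Z_iZ_i^T$, equation (4.1) reads $\Gamma=D_0+\mathcal T(\Gamma)$. Its unique solution is $\sum_{k\ge0}\mathcal T^k(D_0)$.

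Put $\delta=\beta-\beta^*$. The next state is $\delta'\sim N(0,D(\delta))$, where
$$
D(\delta)=D_0-2\sum_ie_i(Z_i^T\delta)Z_iZ_i^T+\mathcal T(\delta\delta^T).
$$
Thus $E(|\delta'|^2\mid\delta)\le(1-1/n)|\delta|^2+O(1+|\delta|)$, which is a geometric drift condition. If $D_0=n\Omega_n(\beta^*)$ is nonsingular, the transition density is bounded below on a small ball about zero. That ball is reached in one step with probability bounded below on each compact set. The chain is therefore irreducible and aperiodic, and compact sets are small.

It follows that the chain is geometrically ergodic, has finite stationary second moments, and obeys the strong law from every start (Meyn and Tweedie 2009, Theorems 15.0.1 and 17.0.1). Its stationary mean is zero, so its stationary covariance solves (4.1).

For the last assertion, put $\Pi=ZZ^T$, $h_i=\Pi_{ii}=\sum_j\Pi_{ij}^2$, and $c_i=(v^TZ_i)^2$. Self-adjointness gives $v^T\Gamma v=\sum_ia_ie_i^2$, where $a_i=\sum_{k\ge0}Z_i^T\mathcal T^k(vv^T)Z_i\ge0$. These weights satisfy
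$$
(1+1/n)a_i=c_i+\sum_j\Pi_{ij}^2a_j.\tag{A.15}
$$
Hence $\sum_ia_i\le1/(1-h)$ and $\max_ia_i\le\kappa_v/(1-h)$. The residual vector is $(I-\Pi)\varepsilon$, so independence and the fourth-moment bound give
$$
\operatorname{var}(v^T\Gamma v)\le C_L\|(I-\Pi)\operatorname{diag}(a_i)(I-\Pi)\|_F^2\le C_L\kappa_v/(1-h)^2 .
$$

Also $Ee_i^2=(1-2h_i)\sigma_i^2+\sum_j\Pi_{ij}^2\sigma_j^2$, and $\operatorname{var}(v^T\beta^*)=\sum_ic_i\sigma_i^2\ge1/L$. Substituting for $c_i$ from (A.15) yields
$$
E(v^T\Gamma v)-\operatorname{var}(v^T\beta^*)=\sum_ia_i\Big\{2\sum_j\Pi_{ij}^2(\sigma_j^2-\sigma_i^2)-\sigma_i^2/n\Big\}.
$$
The absolute value of this bias is at most $(2h\max_{i,j}|\sigma_i^2-\sigma_j^2|+L/n)/(1-h)$. Since $1/n\le\kappa_v\le1$, the bias and variance bounds prove the theorem. ∎
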